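# Making the Oracle Property of GRPO Uniform: A Perfect Critic Is Worth 1.21 Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2026) showed that the gradient of group relative policy optimization (GRPO) is a U-statistic. They deduced that, for a fixed policy, it matches an oracle that knows the value function as the group size $G$ grows. Training, however, keeps $G$ fixed and moves the policy. We ask whether a group of fixed size can match the oracle uniformly over policies. With binary rewards, GRPO cannot, for any $G$, but an advantage equal to the square root of a U-statistic can. Its gradient is never noisier than the oracle's in any direction. Among all estimators with this property, it has the largest guaranteed signal at every success probability and every $G\ge3$. For unbiased estimators, a finite worst-case noise ratio is possible exactly when $G\ge4$. The optimal ratio is $1+\kappa/G+O(G^{-2})$ for a universal constant $\kappa\approx1.21$, and an explicit baseline attains this expansion. In a simple model of learning a task while preserving the diversity of its solutions, this baseline needs polynomially fewer rollouts than GRPO with any schedule of group sizes.

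## 1 Introduction

Reasoning models are commonly trained by sampling answers, checking them with a verifier, and following a policy gradient. A critic reduces the noise of this gradient by predicting the success probability of each prompt. GRPO (Shao et al., 2024) avoids the critic by sampling $G$ outputs per prompt and subtracting their mean reward.

Zhou et al. (2026) justified this substitution. The GRPO gradient is a second-order U-statistic, and its linear part is the gradient of an *oracle* with a perfect critic. The oracle's variance is of order $G^{-1}$ and the remainder's is of order $G^{-2}$. They call the resulting equivalence the *oracle property*.

This property is pointwise in the policy. A training run uses one group size for many prompts and many policies, with success probabilities that may start near zero and end near one. This raises four questions.

- **Q1.** *Does GRPO match the oracle uniformly over policies?*
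- **Q2.** *Which estimator comes closest to doing so at a given group size?*
- **Q3.** *What does uniformity cost if the gradient must remain unbiased?*
- **Q4.** *Does uniformity affect the policy that is learned?*

We answer them for binary rewards.

1. **GRPO is not uniform** (Proposition 2). Its second moment can exceed the oracle's by an arbitrary factor. The same holds for every rule whose advantages sum to zero, when compared with the oracle at equal signal.

2. **A uniformly best estimator exists** (Theorem 3). Suppose a group has $k$ successes and $l$ failures. Up to scale, GRPO gives advantage $l$ to each success and $-k$ to each failure. The optimal rule replaces these by $\sqrt{l(l-1)}$ and $-\sqrt{k(k-1)}$. Its optimality is exact in finite samples. Competitors may be biased or nonlinear, and may know the whole policy.

3. **Unbiased uniformity costs $\kappa$ rollouts** (Theorem 4), up to $O(1/G)$, where
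$$
\kappa=2\max_{\lambda\ge0}\ \mathbb E\Big[\Pi_\lambda-\sqrt{\Pi_\lambda(\Pi_\lambda-1)}\Big]\approx1.21,\qquad \Pi_\lambda\sim\mathrm{Poisson}(\lambda).\tag{1}
$$
It is impossible with fewer than four rollouts. With five, the error per rollout at any stationary point is within an absolute constant of the oracle's (Corollary 6).

4. **The difference accumulates during training** (Theorem 7). In a two-stage model, GRPO never settles on a distribution over correct answers, whereas the oracle and our baseline do. Reaching error $\varepsilon$ while keeping that distribution nearly fixed takes $\widetilde O(\varepsilon^{-1})$ rollouts with our baseline. GRPO needs $\Omega(\varepsilon^{-2})$ at a fixed group size and $\Omega(\varepsilon^{-3/2})$ with arbitrary group sizes.

## 2 Related works

### 2.1 Baselines in reinforcement learning

Weaver and Tao (2001) and Greensmith et al. (2004) study variance-minimizing baselines, which depend on unknown population quantities. The leave-one-out mean was proposed for REINFORCE by Kool et al. (2019). Chung et al. (2021) and Mei et al. (2022) show that baselines can change the long-run behavior of policy optimization. Theorem 7 is a result of that kind, separating the group mean from the value it estimates.

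### 2.2 Reinforcement learning from verifiable rewards

The closest work is Zhou et al. (2026), with its refinements. Gong et al. (2026, Lemma 1) give the exact mean squared error (MSE) of GRPO with $B$ prompts,
$$
\frac{c_1}{B}+\frac{c_2}{BG}+\frac{c_3}{BG(G-1)},\tag{2}
$$
where the first two terms are the oracle's MSE. Han and Hu (2026) give the corresponding single-prompt identity and compare it with constant baselines. These results bound the excess over the oracle additively, and $c_3/c_2$ can be arbitrarily large. The optimality result of Zhou et al. (Corollary 5) is asymptotic in $G$, compares only prompt-dependent baselines, and assumes that rewards are uncorrelated with squared score norms. Our results are multiplicative, hold in every direction, and need none of these restrictions.

Other work modifies or reinterprets the advantage. Zeng et al. (2025) shrink the group mean toward a mean across prompts. Our baseline instead moves it toward the endpoints 0 and 1. Kim (2026) centers at the group median, and at $G=4$ our baseline is a leave-one-out median. Yang et al. (2026) study the conditional bias of the advantage on easy and hard prompts. Davis and Recht (2025) show that rules based on success counts ascend transformations of the value, which is the mean formula in Lemma 1.

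### 2.3 U-statistics and oracle properties

U-statistics are the best unbiased estimators in sufficiently rich models (Halmos, 1946; Hoeffding, 1948). That theory does not settle our questions, because scores have known mean zero and moment restrictions destroy completeness (Hoeffding, 1977). Falling-factorial U-statistics are classical, and Mohri et al. (2026) use them to estimate polynomial rewards. The warning that a pointwise oracle property can hide an unbounded risk ratio comes from Leeb and Pötscher (2008), in the setting of sparse regression. Measuring inefficiency in extra observations follows Hodges and Lehmann (1970).

## 3 Preliminaries

### 3.1 Problem setup

Fix a prompt $x$. A *problem* consists of a differentiable policy $\pi_\theta(\cdot\mid x)$ on a finite output set, a parameter value $\theta$ of any dimension, and a deterministic verifier $r$ with values in $\{0,1\}$. For $Y\sim\pi_\theta(\cdot\mid x)$, write
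$$
W=\nabla_\theta\log\pi_\theta(Y\mid x),\qquad Z=r(Y),\qquad p=\mathbb EZ,\qquad q=1-p,\qquad g=\mathbb E[WZ].
$$
Here $p$ is the value, $g$ is the policy gradient, and $\mathbb EW=0$.

We observe $G\ge2$ independent rollouts $(Y_i,Z_i)$. An *estimator* $\widehat g$ is any function of these rollouts, the policy, and an independent random seed. It has no other access to the verifier. The oracle also knows $p$ and returns
$$
\widehat g_{\rm oracle}=\frac1G\sum_{i=1}^GW_i(Z_i-p).
$$

We measure noise by $S(\widehat g)=\mathbb E[\widehat g\,\widehat g^\top]$. For an unbiased estimator, the average of $S$ over prompts is the gradient covariance at any stationary point of training. Write $\preceq$ for the positive semidefinite order.

**Definition.** The *oracle ratio* $\rho(\widehat g)\in[0,\infty]$ is the least $\rho$ such that $S(\widehat g)\preceq\rho\,S(\widehat g_{\rm oracle})$ in every problem. A continuous function $\omega$ on $[0,1]$ is a *gain* of $\widehat g$ if $g^\top\mathbb E\widehat g\ge\omega(p)\|g\|^2$ in every problem.

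Unbiased estimators have gain 1. The *uniform oracle property* asks that the oracle ratio and the gain both tend to 1 as $G\to\infty$, the latter uniformly in $p$.

### 3.2 A family of advantage rules

Put $n=G-1$ and $K_i=\sum_{j\ne i}Z_j$. An *advantage rule* is an estimator of the form
$$
\widehat g=\frac1G\sum_{i=1}^GW_i\,a_{Z_i}(K_i),\qquad a_0,a_1:\{0,\dots,n\}\to\mathbb R.\tag{3}
$$
It is a *baseline rule* if $a_z(k)=z-b(k)$. It is *zero-sum* if $\sum_ia_{Z_i}(K_i)=0$ for every reward pattern. As in Zhou et al. (2026), GRPO means the baseline rule $b(k)=k/n$. It is zero-sum, with or without division by the group standard deviation.

We introduce two further rules. Let $f(k)=\sqrt{k(k-1)}$.

- The **square-root advantage** $\widehat g_{\rm sqrt}$, for $G\ge3$, has
$$
a_1(k)=\frac{f(n-k)}{f(n)},\qquad a_0(k)=-\frac{f(k)}{f(n)}.
$$
- The **pair baseline** $\widehat g_{\rm pair}$, for $G\ge4$, has
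$$
b(k)=\frac{f(k)}{f(k)+f(n-k)}.
$$

The quantity $f(K_i)^2/f(n)^2$ is the fraction of pairs of other rollouts in which both succeed. It is the U-statistic for $p^2$. Thus GRPO estimates the oracle advantage without bias, while $\widehat g_{\rm sqrt}$ estimates its *square* without bias. The pair baseline rescales the two square-root advantages so that they differ by one.

## 4 Main results

Section 4.1 answers Q1–Q3 and Section 4.2 answers Q4. Appendix A treats partial credit, and Appendix B contains the proofs. Table 1 summarizes the comparison.

**Table 1.** Guarantees that hold over all problems.

| Estimator | Mean | Oracle ratio |
|---|---|---|
| GRPO | $g$ | $\infty$ |
| Square-root advantage | $\omega_G(p)\,g$, with $\min_p\omega_G=1-\frac{\kappa}{2G}+O(G^{-2})$ | $1$ |
| Pair baseline | $g$ | $1+\frac\kappa G+O(G^{-2})$ |

### 4.1 Uniform gradient evaluation

Let $K\sim\mathrm{Bin}(n,p)$, $J\sim\mathrm{Bin}(n-1,p)$ and $M_z=\mathbb E[WW^\top\mathbf 1\{Z=z\}]$.

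**Lemma 1 (Moments of advantage rules).** *The rule (3) satisfies $\mathbb E\widehat g=\mathbb E[a_1(K)-a_0(K)]\,g$ and*
$$
G\,S(\widehat g)=\mathbb E[a_1(K)^2]\,M_1+\mathbb E[a_0(K)^2]\,M_0+n\gamma\,gg^\top,\tag{4}
$$
*where $\gamma=\mathbb E[a_1(J+1)^2+a_0(J)^2-2a_1(J)a_0(J+1)]$. In particular,*
$$
G\,S(\widehat g_{\rm oracle})=q^2M_1+p^2M_0+n\,gg^\top.\tag{5}
$$
*For a baseline rule, the worst ratio among problems of value $p\in(0,1)$ is the larger of*
$$
R_0(p)=\frac{\mathbb E[b(K)^2]}{p^2},\qquad R_1(p)=\frac{\mathbb E[(1-b(K))^2]}{q^2},
$$
*and $\rho(\widehat g)=\sup_{0<p<1}\max\{R_0(p),R_1(p)\}$.*

**Proposition 2 (Non-uniformity of GRPO).** *The worst ratio of GRPO at value $p\in(0,1)$ is*
$$
1+\frac{\max(p,q)}{(G-1)\min(p,q)}.
$$
*Hence $\rho(\widehat g_{\rm GRPO})=\infty$ for every $G$. More generally, let a zero-sum rule have mean $\omega(p)g$. For each $p\in(0,1)$, there is a scalar problem of value $p$ with $S(\widehat g_{\rm oracle})>0$ and*
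$$
S(\widehat g)\ge\frac{1}{(G-1)p}\,S\big(\omega(p)\,\widehat g_{\rm oracle}\big).
$$

The cause is the lone success on a hard prompt. The oracle gives each failure the advantage $-p$, whose square is $p^2$. GRPO usually gives it zero, but with probability about $np$ gives it $-1/n$, for a mean square of about $p/n$. The excess shows in directions that mainly distinguish failures from one another. On nearly solved prompts, the same happens in directions that distinguish correct answers.

The next theorem is our main result. Define
$$
\omega_G(p)=\frac{\mathbb E[f(K)+f(n-K)]}{f(n)}.
$$

**Theorem 3 (Uniform optimality of the square-root advantage).** *Let $G\ge3$.*

1. *In every problem, $\mathbb E\widehat g_{\rm sqrt}=\omega_G(p)\,g$ and $S(\widehat g_{\rm sqrt})\preceq S(\widehat g_{\rm oracle})$.*
2. *If any estimator has oracle ratio at most $\rho<\infty$ and gain $\omega$, then*
$$
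\omega(p)\le\sqrt\rho\;\omega_G(p)\qquad\text{for every }p\in[0,1].
$$
*Among advantage rules with oracle ratio at most 1, only $\widehat g_{\rm sqrt}$ attains $\omega_G(p)$ at even one $p\in(0,1)$.*
3. *We have $\sqrt{(G-3)/(G-1)}\le\omega_G\le1$ and $\min_p\omega_G(p)=1-\kappa/(2G)+O(G^{-2})$.*

*For $G=2$, every gain of an estimator with finite oracle ratio is nonpositive.*

One might expect to buy signal at one difficulty level by giving it up at another. Part 2 rules this out, so the square-root advantage plays the role of a uniformly most powerful test.

The proof has two steps. First, a policy whose score vanishes except on two rare outputs reduces any estimator to an advantage rule (Lemma 9). Second, the sequence $1/f(k)$, $k\ge2$, is a positive mixture of geometric sequences, and geometric tilting preserves the binomial family. The noise constraints at all values below $p$ therefore combine into one sharp bound at $p$ (Lemma 10).

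The square-root advantage slightly reweights prompts through $\omega_G$. To keep the objective unchanged, let $\rho_G^*$ be the infimum of $\rho(\widehat g)$ over all unbiased estimators, and put $\rho_G=\rho(\widehat g_{\rm pair})$.

**Theorem 4 (The price of an unknown value function).**

1. *If $G\le3$, then $\rho_G^*=\infty$.*
2. *If $G\ge4$, the pair baseline is unbiased and $\rho_G\le(G-1)/(G-3)$. Moreover, $\rho_4^*=\rho_4=3$ and $\rho_5^*=\rho_5=5/3$.*
3. *Both $\rho_G^*$ and $\rho_G$ equal $1+\kappa/G+O(G^{-2})$.*

In directions orthogonal to $g$, the oracle's variance is proportional to $1/G$. In those directions the pair baseline is therefore always as accurate as an oracle with $G/\rho_G=G-\kappa+O(1/G)$ rollouts. This is the meaning of the title.

Lemma 1 also gives $S(\widehat g_{\rm oracle})\preceq S(\widehat g_{\rm GRPO})$. So the pair baseline is never noisier than GRPO by more than the factor $\rho_G$, and it can be less noisy by an arbitrary factor.

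### 4.2 Uniform policy optimization

Now average the estimator over $B$ independent prompts from a finite prompt set. Let $g(\theta)$ be the population gradient and $\Gamma$ the covariance of the minibatch estimator.

Zhou et al. (2026, Theorem 8) describe the limiting suboptimality gap by a weighted sum of $\chi^2_1$ variables. Their weights $w_k$ are the ordered eigenvalues of a matrix $\int_0^\infty C_u\Gamma C_u^\top du$, where the matrices $C_u$ depend only on the Hessian and the learning rate. Their Corollary 9 compares the weights of GRPO and the oracle additively, with problem-dependent constants. For the pair baseline the comparison is multiplicative and universal.

**Corollary 5 (Uniform oracle property of the weights).** *For $G\ge4$ and every $\theta$,*
$$
\Gamma_{\rm pair}\preceq\rho_G\,\Gamma_{\rm oracle}+\frac{\rho_G-1}{B}\,g(\theta)g(\theta)^\top.
$$
*At any interior maximizer, the weights defined above satisfy $w_{k,\rm pair}\le\rho_G\,w_{k,\rm oracle}$ for all $k$.*

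To compare different group sizes, let $\mathcal R(G)=BG\cdot\mathrm{MSE}$ be the error per rollout. For the oracle, it is smallest at $G=1$.

**Corollary 6 (A group size for all problems).** *For every model, prompt distribution and stationary point,*
$$
\mathcal R_{\rm pair}(5)\le\tfrac{25}{3}\,\mathcal R_{\rm oracle}(1).
$$
*Over the same class, $\min_G\mathcal R_{\rm GRPO}(G)/\mathcal R_{\rm oracle}(1)$ is unbounded.*

Thus tuning the group size by the scaling law does not give GRPO a uniform guarantee.

We finally follow a whole training run in a two-stage model with one prompt. Let $\sigma$ be the logistic function.

- The first token is correct with probability $p=\sigma(\alpha)$, and it determines the reward.
- An incorrect output ends there. A correct one continues with $D$ independent binary tokens with logits $\phi_1,\dots,\phi_D$.

The parameter $\phi$ chooses among $2^D$ equally good answers, and exact gradient ascent leaves it unchanged. Start at $(\alpha,\phi)=(0,0)$ and run stochastic gradient ascent. Step $t$ uses a learning rate $\eta_t\in(0,1]$ and $B_t$ groups of size $G_t$, all of which may depend on the past.

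Fix $0<\varepsilon\le1/4$ and $0<\delta\le D$. Let $\tau$ be the first time the suboptimality gap $q_t=1-\sigma(\alpha_t)$ is at most $\varepsilon$, and let $N=\mathbb E\sum_{t<\tau}B_tG_t$. A schedule is *successful* if $N<\infty$ and $\mathbb E\|\phi_\tau\|^2\le\delta$.

**Theorem 7 (Separation during training).** *There are absolute constants $c,C>0$ such that the following hold.*

1. *Let $\eta,B,G$ be constant. Under GRPO, every coordinate of $\phi_t$ almost surely has $\limsup=+\infty$ and $\liminf=-\infty$. Under the oracle or the pair baseline, $\phi_t$ converges almost surely and $\mathbb E\|\phi_\infty\|^2\le2\rho\eta D/(BG)$, with $\rho=1$ or $\rho=\rho_G$ respectively.*
2. *Every successful GRPO schedule has $N\ge c\sqrt{D/\delta}\,/\varepsilon$. If $G_t\le G$ for all $t$, it also has $N\ge cD/(G\delta\varepsilon)$.*
3. *The pair baseline with $G=4$ has a successful deterministic schedule with*
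$$
N\le C\Big(\frac1\varepsilon+\frac D\delta\log^2\frac1\varepsilon\Big).
$$

The rates in the introduction correspond to $\delta=\varepsilon D$. The mechanism is that $q_t$ decays like $1/t$. The oracle injects variance of order $q_t^2$ into $\phi$, which is summable. GRPO injects variance of order $q_t$, which is not. The divergence in part 1 is only logarithmic in time, but part 2 shows that controlling it has a polynomial cost.

## 5 Numerical illustration

Table 2 evaluates the formulas of Lemma 1 at $G=8$. For $k=0,\dots,7$, the pair baseline takes the values $0,\ 0,\ 0.24,\ 0.41,\ 0.59,\ 0.76,\ 1,\ 1$.

**Table 2.** Worst ratio to the oracle at $G=8$.

| $\min(p,q)$ | 0.5 | 0.1 | 0.01 | Supremum |
|---|---|---|---|---|
| GRPO | 1.14 | 2.29 | 15.14 | $\infty$ |
| Pair baseline | 1.23 | 1.21 | 1.21 | 1.24 |

Theorem 3, evaluated at $p=0.3$, shows that no unbiased estimator has a supremum below $1.23$.

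These are worst cases over directions, and we have not run language model experiments. Gong et al. (2026) measure $c_3/c_2$ close to 1 in (2) on five tasks. On those tasks, the non-uniformity is therefore not visible in the total MSE, which sums over all directions and prompts.

## 6 Conclusion

The oracle property of GRPO is pointwise and fails uniformly (Proposition 2). With binary rewards, the square root of a U-statistic restores uniformity and is exactly optimal (Theorem 3). Its unbiased version loses about 1.21 rollouts per group (Theorem 4) and can preserve a distribution over correct answers that GRPO does not (Theorem 7). For $G\ge6$, we determine the unbiased optimum $\rho_G^*$ only up to $O(G^{-2})$.

## Appendix A Practical considerations

Some verifiers give partial credit. The definitions of Section 3.1 extend to rewards in $[0,1]$, with $p=\mathbb EZ$. A purely multiplicative guarantee then becomes impossible for unbiased estimators, but the additive error can be confined to outputs that receive partial credit.

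**Proposition 8 (Partial credit).**

1. *If verifiers range over all functions into a set with at least three values, every unbiased estimator has infinite oracle ratio, for every $G$.*
2. *Let $Z\in[0,1]$ and $G\ge4$. Draw $\widetilde Z_j\sim\mathrm{Bernoulli}(Z_j)$ independently given the rollouts, and let $b$ be the pair baseline. Then $\widehat g=G^{-1}\sum_iW_i\big[Z_i-b(\sum_{j\ne i}\widetilde Z_j)\big]$ is unbiased, and*
$$
S(\widehat g)\preceq\rho_G\,S(\widehat g_{\rm oracle})+\frac{\rho_G-1}{G}\,\mathbb E[Z(1-Z)WW^\top].
$$

## Appendix B Proofs

Lemmas 9–11 are stated and proved in Section B.4.

### B.1 Uniform gradient evaluation

**Proof of Lemma 1.** The count $K_i$ is independent of $(W_i,Z_i)$, and
$$
\mathbb E[W\mathbf 1\{Z=1\}]=g=-\mathbb E[W\mathbf 1\{Z=0\}].
$$
This gives the mean and the $G$ diagonal terms of $S$.

For the cross term between rollouts 1 and 2, condition on $J=\sum_{j\ge3}Z_j$. The reward patterns $(1,1)$ and $(0,0)$ contribute $a_1(J+1)^2gg^\top$ and $a_0(J)^2gg^\top$. Each mixed pattern contributes $-a_1(J)a_0(J+1)gg^\top$. There are $Gn$ cross terms, which proves (4).

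For a baseline rule, $\gamma=1+\mathbb E[(b(J+1)-b(J))^2]$. Taking $b\equiv p$ gives (5). Writing $K$ as $J$ plus an independent Bernoulli variable and conditioning on $J$ gives
$$
\mathbb E[(b(K)-p)^2]\ge pq\,\mathbb E[(b(J+1)-b(J))^2].
$$
Hence
$$
\gamma\le1+\frac{\mathbb E[(b(K)-p)^2]}{pq}=pR_0(p)+qR_1(p)\le\max\{R_0(p),R_1(p)\}.
$$
Comparing (4) and (5) term by term proves the upper bound.

For equality, use three outputs $*,+,-$ and a constant $\xi>0$, with
$$
\pi_\theta(*)=p,\qquad\pi_\theta(\pm)=\frac{q\,e^{\pm\xi\theta}}{2\cosh(\xi\theta)},\qquad\theta=0,\qquad r(y)=\mathbf 1\{y=*\}.\tag{6}
$$
Here $M_1=0$, $g=0$ and $M_0=q\xi^2$. So any advantage rule has ratio $\mathbb E[a_0(K)^2]/p^2$ in this problem. Exchanging the roles of success and failure gives a problem with ratio $\mathbb E[a_1(K)^2]/q^2$.

Finally, a finite supremum over $p\in(0,1)$ forces $b(0)=0$ and $b(n)=1$. The estimator then vanishes in every problem with $p\in\{0,1\}$. ∎

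**Proof of Proposition 2.** For $b(k)=k/n$ we have $R_0=1+q/(np)$ and $R_1=1+p/(nq)$. This gives the first claim.

For a zero-sum rule, the all-failure pattern gives $a_0(0)=0$. Taking expectations in the zero-sum identity gives $p\,\mathbb Ea_1(K)+q\,\mathbb Ea_0(K)=0$, so $\mathbb Ea_0(K)=-p\,\omega(p)$. By Cauchy–Schwarz,
$$
p^2\omega(p)^2\le\mathbb P(K\ge1)\,\mathbb E[a_0(K)^2]\le np\,\mathbb E[a_0(K)^2].
$$
Now use problem (6). ∎

**Proof of Theorem 3.** *Part 1.* The mean follows from Lemma 1. Binomial factorial moments give $\mathbb E[a_0(K)^2]=p^2$ and $\mathbb E[a_1(K)^2]=q^2$. By (4) and (5), it remains to show $\gamma\le1$.

Put $J'=n-1-J$. Then
$$
n(n-1)\gamma=\mathbb E\Big[J(J-1)+J'(J'-1)+2\sqrt{J(J'+1)\cdot J'(J+1)}\Big].
$$
The last term is at most $J(J'+1)+J'(J+1)$. The bracket is therefore at most $(J+J')^2=(n-1)^2$, so $\gamma\le(n-1)/n$.

*Part 2.* We may assume $\rho>0$. Lemma 9 with $\mathcal Z=\{0,1\}$ gives functions $a_0,a_1$ of the success count such that, for all $p$,
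$$
\mathbb E[a_0(K)^2]\le\rho p^2,\qquad\mathbb E[a_1(K)^2]\le\rho q^2,\qquad\omega(p)\le\mathbb E[a_1(K)-a_0(K)].\tag{7}
$$
Apply Lemma 10 to $-a_0/\sqrt\rho$. Apply it also to $k\mapsto a_1(n-k)/\sqrt\rho$, with $q$ in place of $p$. Adding the two bounds gives $\omega\le\sqrt\rho\,\omega_G$. If $G=2$, Lemma 10 instead gives $a_0=a_1=0$, so $\omega\le0$.

An advantage rule with ratio at most 1 satisfies the first two inequalities in (7) with $\rho=1$, by problem (6) and its mirror image. Uniqueness then follows from the equality case of Lemma 10.

*Part 3.* In the notation of Lemma 11, $\omega_G(p)=\mathbb Es(K)$. Part (a) of that lemma gives the two bounds. Since $\omega_G(p)=\omega_G(q)$, we may restrict to $p\le1/2$. Parts (a) and (c) then give, uniformly in $p$,
$$
\omega_G(p)=1-\mathbb E\psi(K)/n+O(n^{-2}).
$$
The expansion of the minimum follows from part (c). ∎

**Proof of Theorem 4.** Let an unbiased estimator have oracle ratio $\rho<\infty$. Lemma 9 gives the first two inequalities in (7), together with $\mathbb E[a_1(K)-a_0(K)]=1$ for all $p$. The Bernstein polynomials are linearly independent, so $a_1-a_0\equiv1$. Thus $b=-a_0$ is a baseline with $R_0,R_1\le\rho$. By Lemma 10,
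$$
b(0)=b(1)=0,\qquad b(n-1)=b(n)=1.
$$
These conditions are contradictory for $n\le2$, which proves part 1.

For $n=3$, they force the pair baseline. It has $R_0(p)=3-2p$ and $R_1(p)=R_0(q)$, so $\rho_4^*=\rho_4=3$.

For $n=4$, only $b(2)$ is free. Exchanging success and failure if necessary, assume $b(2)\ge1/2$. Then
$$
R_0(p)=6\,b(2)^2q^2+4pq+p^2\ge\tfrac32+p-\tfrac32p^2.
$$
The right side has maximum $5/3$. Equality holds for the pair baseline, which has $b(2)=1/2$. Hence $\rho_5^*=\rho_5=5/3$.

For general $n\ge3$, the pair baseline is unbiased by Lemma 1. It satisfies $b(k)=f(k)/[f(n)s(k)]$ and $R_1(p)=R_0(q)$. The identity $\binom nk\frac{k(k-1)}{n(n-1)}=\binom{n-2}{k-2}$ gives
$$
R_0(p)=\mathbb E\big[s(T+2)^{-2}\big],\qquad T\sim\mathrm{Bin}(n-2,p).
$$
Lemma 11(a) yields $\rho_G\le n/(n-2)$, completing part 2. It also yields, uniformly in $p$,
$$
R_0(p)=1+\frac2n\,\mathbb E\Big[\psi(T+2)+\psi(n-2-T)-\frac12\Big]+O(n^{-2}).
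$$
We bound the expectation using Lemma 11(b) and (c).

- If $p\le1/2$, then $\psi(T+2)\le\kappa/2$ and $\mathbb E\psi(n-2-T)=1/2+O(1/n)$.
- If $p\ge1/2$, then $\mathbb E\psi(T+2)=1/2+O(1/n)$ and $\mathbb E\psi(n-2-T)\le\kappa/2+O(1/n)$.

So $\rho_G\le1+\kappa/G+O(G^{-2})$. Theorem 3 with $\omega\equiv1$ gives the matching bound
$$
\rho_G^*\ge\big(\min_p\omega_G(p)\big)^{-2}=1+\kappa/G+O(G^{-2}).\qquad∎
$$

### B.2 Uniform policy optimization

**Proof of Corollary 5.** Let $S_X$ be the second moment given the prompt $X$. An unbiased estimator has $B\Gamma=\mathbb E[S_X]-g(\theta)g(\theta)^\top$. Applying Theorem 4 to each prompt gives the matrix inequality.

At an interior maximizer, $g(\theta)=0$. The map $\Gamma\mapsto\int C_u\Gamma C_u^\top du$ is linear and preserves $\preceq$, and ordered eigenvalues are monotone under $\preceq$. ∎

**Proof of Corollary 6.** At a stationary point, $\mathcal R(G)=G\,\mathbb E[\operatorname{tr}S_X]$. By Jensen's inequality, the oracle's $\operatorname{tr}S_X$ at group size $G$ is at most its value at group size 1. Hence
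$$
\mathcal R_{\rm pair}(5)\le\tfrac53\,\mathcal R_{\rm oracle}(5)\le\tfrac{25}3\,\mathcal R_{\rm oracle}(1).
$$

For GRPO, take three prompts sharing a scalar parameter at $\theta=0$. The first two have probability $1/4$ each. Each has two equally likely outputs with scores $\pm1$, and their verifiers accept opposite outputs. Their gradients are $\pm1/2$. The third has probability $1/2$ and is problem (6) with $\xi=1/p$.

The population gradient is zero, and $\mathcal R_{\rm oracle}(1)=1/8+q/2\le5/8$. Using $S_X\ge1/4$ on the first two prompts and (4) on the third,
$$
\mathcal R_{\rm GRPO}(G)\ge\frac G8+\frac{q^2}{2pG}\ge\frac{q}{2\sqrt p}
$$
for every $G$. Let $p\to0$. ∎

**Proof of Theorem 7.** Write $\mathbb E_t$ for expectation given the past, $N_t=B_tG_t$ and $\Delta_t=\alpha_{t+1}-\alpha_t$. The score for $\alpha$ is $Z-p$, and all three baselines lie in $[0,1]$. Therefore
$$
0\le\Delta_t\le1,\qquad\mathbb E_t\Delta_t=\eta_tp_tq_t,\qquad p_t\ge1/2.
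$$
Each coordinate $\phi_{t,j}$ is a martingale with increments bounded by 1. By (4), its conditional variance is
$$
v_{t,j}=\frac{\eta_t^2}{N_t}\,p_t\,\sigma'(\phi_{t,j})\,\mathbb E_t[(1-b(K))^2].\tag{8}
$$
Put $v_t=\sum_jv_{t,j}$. The last factor in (8) is at least $p_tq_t/G_t$ for GRPO. It is at most $\rho q_t^2$ for the other two methods.

*Step (i): decay of the gap.* Suppose $\eta_t\equiv\eta$. Since $d\log q/d\alpha=-p\le-1/2$ for $\alpha\ge0$,
$$
q_{t+1}^2\le q_t^2e^{-\Delta_t}\le q_t^2(1-\Delta_t/2).
$$
By Jensen's inequality, $u_t=\mathbb Eq_t^2$ satisfies $u_{t+1}\le u_t-\eta u_t^{3/2}/4$. Hence $u_{t+1}^{-1/2}\ge u_t^{-1/2}+\eta/8$, and
$$
\mathbb Eq_t^2\le(2+\eta t/8)^{-2}.\tag{9}
$$

*Step (ii): part 1.* For the oracle and the pair baseline, (8), (9) and $\sigma'\le1/4$ give
$$
\sum_t\mathbb Ev_t\le\frac{\rho\eta D}{4BG}\sum_{t\ge0}\frac{\eta}{(2+\eta t/8)^2}\le\frac{\rho\eta D}{4BG}\Big(\frac14+4\Big).
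$$
So $\phi_t$ converges almost surely and in $L^2$, with the stated bound.

For GRPO we use a standard dichotomy (Williams, 1991, §12.13; Durrett, 2019, Theorem 4.3.1). Almost surely, a martingale with bounded increments converges if its conditional variances are summable. Otherwise it has $\limsup=+\infty$ and $\liminf=-\infty$.

The martingale $\alpha_t-\eta\sum_{i<t}p_iq_i$ has conditional variances at most $\eta p_tq_t$. On the event $\sum_tp_tq_t<\infty$, the sequence $\alpha_t$ would therefore converge. Then $p_tq_t$ would have a positive limit, a contradiction. So $\sum_tp_tq_t=\infty$ almost surely.

On the event $\sum_tv_{t,j}<\infty$, the coordinate $\phi_{t,j}$ converges, and $\sigma'(\phi_{t,j})$ has a positive limit. Then (8) forces $\sum_tp_tq_t<\infty$. This event is thus null, and the dichotomy proves the claim.

*Step (iii): part 2.* Here $c$ denotes positive absolute constants. A successful schedule has $\mathbb E\tau<\infty$. The stopped martingale is therefore bounded in $L^2$, and
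$$
\mathbb E\sum_{t<\tau}v_t=\mathbb E\|\phi_\tau\|^2\le\delta.
$$
Let $\tau'$ be the smaller of $\tau$ and the first time $\|\phi_t\|^2>2D$. Doob's inequality gives $\mathbb P(\tau'=\tau)\ge1-\delta/(2D)\ge1/2$.

For $t<\tau'$, the bound $\sigma'(u)\ge1/4-u^2/16$ gives $\sum_j\sigma'(\phi_{t,j})\ge D/8$. By (8),
$$
\eta_t^2q_t\le32\,N_tG_tv_t/D\qquad(t<\tau').\tag{10}
$$

Let $\beta\in\{1/2,2/3\}$. Since $e^{\alpha_t}=p_t/q_t$ and $e^u-1\le2u$ on $[0,1]$,
$$
\mathbb E_t\big[e^{\beta\alpha_{t+1}}-e^{\beta\alpha_t}\big]\le2\eta_tq_t^{1-\beta}.
$$
These increments are nonnegative, and $e^{\alpha_\tau}\ge1/\varepsilon-1\ge3$. Summing them gives
$$
\mathbb E\sum_{t<\tau'}\eta_tq_t^{1-\beta}\ge\tfrac14\big[(1/\varepsilon-1)^\beta-1\big]\ge c\,\varepsilon^{-\beta}.\tag{11}
$$

If $G_t\le G$, take $\beta=1/2$. Then (10), (11) and Cauchy–Schwarz give $c\,\varepsilon^{-1/2}\le(32GN\delta/D)^{1/2}$. This is the second bound.

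In general, $G_t\le N_t$ and $\eta_t\le\eta_t^{2/3}$, so (10) gives $\eta_tq_t^{1/3}\le(32N_t^2v_t/D)^{1/3}$. Taking $\beta=2/3$ and applying Hölder's inequality gives $c\,\varepsilon^{-2/3}\le(32N^2\delta/D)^{1/3}$. This is the first bound.

*Step (iv): part 3.* Take $G=4$, $\eta_t=1$, and
$$
\ell=1+\log(1+1/\varepsilon),\qquad\Lambda=12D\ell/\delta,\qquad B_t=\Big\lceil\Lambda\Big(\varepsilon+\frac1{t+1}\Big)\Big\rceil.
$$
By (9), $\mathbb Eq_t^2\le64/(t+1)^2$. With $\rho_4=3$, equation (8) gives
$$
\sum_t\mathbb Ev_t\le\frac{12D}{\Lambda}\sum_{k\ge1}\frac1{k(1+\varepsilon k)}\le\frac{12D\ell}\Lambda=\delta.
$$

Next, $\mathbb E_t[e^{\alpha_{t+1}}-e^{\alpha_t}]\ge p_t^2\ge1/4$ and $e^{\alpha_{t\wedge\tau}}\le e/\varepsilon$. Hence $\mathbb E\tau\le4e/\varepsilon$, and so $\mathbb E\|\phi_\tau\|^2\le\delta$. By Jensen's inequality,
$$
N\le4(1+\Lambda\varepsilon)\,\mathbb E\tau+4\Lambda(1+\log\mathbb E\tau),
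$$
which has the stated order. ∎

### B.3 Practical considerations

**Proof of Proposition 8.** *Part 1.* Suppose the ratio is finite, and apply Lemma 9 to three reward values $z_0<z_1<z_2$. Some law charges all three and has mean $z_1$. For this law, part (a) forces $a_{z_1}\equiv0$. For the point mass $\nu$ at $z_0$, it forces $a_{z_0}(z_0,\dots,z_0)=0$. Then $\mathbb E_\nu[a_{z_1}-a_{z_0}]=0\ne z_1-z_0$, contradicting part (b).

*Part 2.* The count $\sum_{j\ne i}\widetilde Z_j$ is $\mathrm{Bin}(n,p)$ and independent of rollout $i$. So the estimator is unbiased.

In a cross term, condition on $J=\sum_{j\ge3}\widetilde Z_j$ and write $b(J+\widetilde Z)=b(J)+[b(J+1)-b(J)]\widetilde Z$. Since $\mathbb EW=0$ and $\mathbb E[W\widetilde Z]=g$, the cross term equals $\gamma gg^\top$. Here $\gamma\le\rho_G$ is the same coefficient as in Lemma 1.

For the diagonal terms, every $z\in[0,1]$ satisfies
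$$
\begin{aligned}
\mathbb E[(z-b(K))^2]&=(1-z)\,\mathbb E[b(K)^2]+z\,\mathbb E[(1-b(K))^2]-z(1-z)\\
&\le\rho_G(z-p)^2+(\rho_G-1)\,z(1-z).
\end{aligned}
$$
Compare with $G\,S(\widehat g_{\rm oracle})=\mathbb E[(Z-p)^2WW^\top]+n\,gg^\top$. ∎

### B.4 Auxiliary lemmas and their proofs

**Lemma 9 (Reduction to advantage rules).** *Let verifiers range over all functions into a finite set $\mathcal Z\subset[0,1]$, and let $\widehat g$ have oracle ratio at most $\rho<\infty$. There are symmetric functions $a_z:\mathcal Z^n\to\mathbb R$, $z\in\mathcal Z$, such that the following hold for every law $\nu$ on $\mathcal Z$ with mean $p$. Here $\mathbb E_\nu$ is expectation over $n$ independent draws from $\nu$.*

*(a) $\mathbb E_\nu[a_z^2]\le\rho(z-p)^2$.*

*(b) If $\omega$ is a gain of $\widehat g$ and $z>z'$, then $\mathbb E_\nu[a_z-a_{z'}]\ge\omega(p)(z-z')$. If $\widehat g$ is unbiased, then $\mathbb E_\nu[a_z-a_{z'}]=z-z'$.*

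*Proof.* Average $\widehat g$ over its seed and over orderings of the rollouts. This preserves its mean and does not increase its second moment. We may therefore assume that it is deterministic and symmetric.

For a large integer $m$, take two special outputs $\pm$ and $m^2$ ordinary outputs. Let $\pi_\theta(\pm)=e^{\pm\theta}/(m\cosh\theta)$, and let the ordinary outputs share the remaining mass $1-2/m$ equally. At $\theta=0$, the special outputs have scores $\pm1$ and the ordinary outputs have score 0. All limits below are as $m\to\infty$ with $G$ fixed.

Set $r(+)=z$ and $r(-)=z'$. Draw the rewards of the ordinary outputs independently from $\nu$, once, before sampling. Write $\overline{\mathbb E}_{z,z'}$ for expectation over both this verifier and the rollouts. Every such verifier has $g=(z-z')/m$, and its value $V$ tends to $p$ in probability. The oracle has
$$
G\,S(\widehat g_{\rm oracle})=[(z-V)^2+(z'-V)^2]/m+ng^2.
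$$
Hence
$$
\overline{\mathbb E}_{z,z'}[\widehat g^{\,2}]\le\frac{\rho}{Gm}\big[(z-p)^2+(z'-p)^2+o(1)\big].\tag{12}
$$

Let $\mathcal E_0$ be the event that the group consists of $G$ distinct ordinary outputs. Let $\mathcal E_\pm$ be the event that it consists of the output $\pm$ and $n$ distinct ordinary outputs. Then $\mathbb P(\mathcal E_+)=\mathbb P(\mathcal E_-)=G\epsilon_m$, where $m\epsilon_m\to1$. The complement of the three events has probability $O(m^{-2})$. On each of the three events, the rewards of the sampled ordinary outputs are independent draws from $\nu$, independent of those outputs.

Define $t_z^\pm(z_1,\dots,z_n)$ as $G$ times the average, over distinct ordinary $y_1,\dots,y_n$, of $\widehat g$ evaluated at
$$
(\pm,z),\ (y_1,z_1),\ \dots,\ (y_n,z_n).
$$
These functions are symmetric. They depend on $m$ but not on $\nu$. Put $a_z^{(m)}=(t_z^+-t_z^-)/2$. By Jensen's inequality,
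$$
\overline{\mathbb E}_{z,z}[\widehat g^{\,2}]\ge\frac{\epsilon_m}G\,\mathbb E_\nu\big[(t_z^+)^2+(t_z^-)^2\big]\ge\frac{2\epsilon_m}G\,\mathbb E_\nu\big[(a_z^{(m)})^2\big].
$$
With (12), this gives $\limsup_m\mathbb E_\nu[(a_z^{(m)})^2]\le\rho(z-p)^2$. Taking $\nu$ uniform shows that the finitely many values of the functions $a_z^{(m)}$ are bounded in $m$. Pass to a subsequence along which all of them converge, and call the limits $a_z$. This proves (a) for every $\nu$.

By (12) and Cauchy–Schwarz, the complement of the three events contributes $O(m^{-3/2})$ to the mean. Thus
$$
\overline{\mathbb E}_{z,z'}[\widehat g]=\overline{\mathbb E}[\widehat g\,\mathbf 1_{\mathcal E_0}]+\epsilon_m\mathbb E_\nu[t_z^++t_{z'}^-]+O(m^{-3/2}).
$$
The first term does not depend on $(z,z')$, so
$$
\overline{\mathbb E}_{z,z'}[\widehat g]-\overline{\mathbb E}_{z',z}[\widehat g]=2\epsilon_m\,\mathbb E_\nu\big[a_z^{(m)}-a_{z'}^{(m)}\big]+O(m^{-3/2}).
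$$
For $z>z'$, the definition of gain and the continuity of $\omega$ bound the left side below by $2(z-z')[\omega(p)+o(1)]/m$. If $\widehat g$ is unbiased, the left side equals $2(z-z')/m$. Multiplying by $m/2$ and passing to the limit proves (b). ∎

**Lemma 10 (Square roots are extremal).** *Let $n\ge1$, and write $\mathbb E_p$ for expectation over $K\sim\mathrm{Bin}(n,p)$. Suppose $h:\{0,\dots,n\}\to\mathbb R$ satisfies $\mathbb E_p[h(K)^2]\le p^2$ for all $p\in(0,1)$. Then $h(0)=h(1)=0$. If $n\ge2$ and $h_*=f/f(n)$, then*
$$
\mathbb E_ph(K)\le\mathbb E_ph_*(K)\qquad\text{for all }p\in[0,1].
$$
*Equality at some $p\in(0,1)$ forces $h=h_*$.*

*Proof.* Letting $p\to0$ in $q^nh(0)^2+npq^{n-1}h(1)^2\le p^2$ gives $h(0)=h(1)=0$.

Let $n\ge2$ and $H=h^2-h_*^2$. Then $H(0)=H(1)=0$, and $\mathbb E_pH(K)\le0$ for all $p$. For $t\in(0,1)$, put $p_t=pt/(q+pt)$. The binomial formula gives
$$
\mathbb E_p[t^KH(K)]=(q+pt)^n\,\mathbb E_{p_t}H(K)\le0.\tag{13}
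$$

There is a constant $c_0>0$ such that $j^{-1/2}=c_0\int_0^\infty e^{-ju}u^{-1/2}du$ for all $j>0$. So for $k\ge2$,
$$
\frac1{h_*(k)}=f(n)\,c_0^2\int_0^\infty\!\!\int_0^\infty\big(e^{-u-v}\big)^k\,\frac{e^v}{\sqrt{uv}}\,du\,dv.
$$
Integrate (13), with $t=e^{-u-v}$, against this positive weight. Only the finitely many terms with $k\ge2$ occur, and each is integrable. We obtain
$$
\mathbb E_p\Big[\frac{H(K)}{h_*(K)};\,K\ge2\Big]\le0.
$$
For $k\ge2$ we have $2(h-h_*)=H/h_*-(h-h_*)^2/h_*$. Therefore
$$
2\,\mathbb E_p[h(K)-h_*(K)]\le-\mathbb E_p\Big[\frac{(h(K)-h_*(K))^2}{h_*(K)};\,K\ge2\Big].
$$
This proves both the inequality and its equality case. ∎

**Lemma 11 (Binomial estimates).** *Let $n\ge2$, $\psi(k)=k-f(k)$ and $s(k)=[f(k)+f(n-k)]/f(n)$.*

*(a) For $0\le k\le n$, we have $\sqrt{(n-2)/n}\le s(k)\le1$. Uniformly in $k$,*
$$
s(k)=1-\frac{\psi(k)+\psi(n-k)-1/2}{n}+O(n^{-2}).
$$

*(b) The maximum in (1) is attained, and $\psi(k)<0.59<\kappa/2$ for $k\ge2$.*

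*(c) Let $T\sim\mathrm{Bin}(m,p)$. Then $\sup_{p\le1/2}\mathbb E\psi(T)=\kappa/2+O(1/m)$. Uniformly in $p\ge1/2$, both $\mathbb E\psi(T)$ and $\mathbb E\psi(T+2)$ equal $1/2+O(1/m)$.*

*Proof.* We have $\psi(0)=0$ and $\psi(k)=1/2+1/[4k-2+4f(k)]$ for $k\ge1$. Thus $0\le\psi\le1$, the function $\psi$ decreases to $1/2$ on $k\ge1$, and
$$
|\psi(k)-1/2|\le1/(k+1)\qquad(k\ge0).\tag{14}
$$

(a) The ratio $f(k)/k$ increases in $k$, so $f(k)+f(n-k)\le f(n)$. The function $f$ is concave on $[1,\infty)$. So for $1\le k\le n-1$,
$$
f(k)+f(n-k)\ge f(1)+f(n-1)=f(n)\sqrt{(n-2)/n}.
$$
Also $s(0)=s(n)=1$. The expansion follows from (14) and $s(k)=[n-\psi(k)-\psi(n-k)]/[n-\psi(n)]$.

(b) The function $\Psi(\lambda)=\mathbb E\psi(\Pi_\lambda)$ is continuous, and it tends to $1/2$ as $\lambda\to\infty$ by (14). Using $\psi(k)\ge1/2$ for $k\ge3$,
$$
\Psi(2)\ge\tfrac12+e^{-2}\big(\tfrac72-2\sqrt2\big)>0.59>2-\sqrt2=\psi(2).
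$$
Both claims follow.

(c) Since $\mathbb E[1/(T+1)]\le1/(mp)$, inequality (14) gives the claim for $p\ge1/2$. It also gives $\mathbb E\psi(T)\le1/2+1/12<\kappa/2$ whenever $mp\ge12$.

Le Cam's (1960) inequality bounds the total variation distance between $\mathrm{Bin}(m,p)$ and $\mathrm{Poisson}(mp)$ by $mp^2$. Hence $|\mathbb E\psi(T)-\Psi(mp)|\le mp^2$. For $mp\le12$, this gives $\mathbb E\psi(T)\le\kappa/2+144/m$. For large $m$, taking $mp$ equal to a maximizer of $\Psi$ gives the matching lower bound. ∎
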